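# Exact Truthfulness and Square-Root Task Complexity in Peer Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many tasks are needed to elicit labels from two strategic annotators without ground truth. The best known exactly truthful mechanism for an unknown prior on $S$ labels uses $2S$ tasks and needs the prior to be an invertible matrix. We consider priors of any rank in which each label has probability at least $\eta$ and distinct labels induce posteriors at distance at least $\gamma$. We show: (1) $O(\eta^{-1/2}\log\frac1{\eta\gamma})$ tasks suffice for exact strong truthfulness. (2) $\Omega(\eta^{-1/2}\log\frac1\gamma)$ tasks are necessary, even for a much weaker guarantee. For $\eta=1/(4S)$ and inverse-polynomial $\gamma$, the task complexity is therefore $\Theta(\sqrt S\log S)$. (3) With bounded payments, using fewer tasks forces weaker incentives. We determine this tradeoff up to constant factors when $\gamma$ and the incentive margin are at least polynomially small.

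## 1 Introduction

Much of the data used to train and evaluate learning systems consists of judgments that nobody can verify, such as ratings, reviews and preference labels. Peer prediction, which goes back to Miller et al. (2005), pays for these judgments by comparing the reports of different annotators. In its multi-task form (Dasgupta and Ghosh, 2013), the annotators label a batch of independent tasks. The mechanism uses the batch in place of knowledge of the *prior*, the joint distribution of their labels. Related scores serve as training losses under label noise (Xu et al., 2019).

The main statistical resource is the number of tasks. With infinitely many, one can pay a mutual information between the two reports, and the data processing inequality makes lying unprofitable (Kong and Schoenebeck, 2019). With $n$ tasks, the expected payment is a polynomial of degree $n$ in the law of the reports, which excludes the usual information measures.

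Two general remedies are known for a fixed number of tasks. The first is to estimate an information measure. This handles *stochastically relevant* priors, under which different labels lead to different beliefs about the peer, but truthfulness holds only up to an additive error (Schoenebeck and Yu, 2021). The second is the determinant mutual information (DMI) mechanism of Kong (2020). It is exactly truthful with $2S$ tasks for $S$ labels, but gives no incentive at a singular prior.

Kong (2026) showed that both limitations of DMI are unavoidable if the data processing inequality must hold at every prior. That requirement covers labels that are arbitrarily rare or arbitrarily similar. Singular priors, however, are not degenerate in this way. They arise whenever the annotators are independent given a latent state with fewer values than there are labels. We therefore ask: if labels are neither too rare nor too similar, can a fixed number of tasks give exact truthfulness at priors of every rank, and how many are needed?

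Let $\eta$ bound the label probabilities from below, and let $\gamma$ bound the distances between posteriors from below. Our results are as follows.

- An explicit mechanism with $O(\eta^{-1/2}\log\frac1{\eta\gamma})$ tasks is exactly strongly truthful. This can be far fewer tasks than labels.
- With fewer than $c\,\eta^{-1/2}\log\frac1\gamma$ tasks, every truthful mechanism pays a constant report as much as the truth at some such prior. If it also uses fewer than $2S$ tasks, expected payments do not depend on an annotator's own strategy at all.
- For payments in $[0,1]$, we give upper and lower bounds on the number of tasks needed for a prescribed incentive margin. They match when $\gamma\le\eta^{\Omega(1)}$ and the margin is at most a fixed power of $\eta\gamma$.

We then apply these bounds to large alphabets, invertible priors, latent-state models and approximate truthfulness.

### 1.1 Related Work

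We discuss only multi-task mechanisms that ask for labels alone.

**Exact mechanisms.** Exact guarantees with finitely many tasks are known when the designer knows something about the direction of correlation. Examples are positive correlation (Dasgupta and Ghosh, 2013), a known sign pattern (Shnayder et al., 2016), and self-prediction (Radanovic et al., 2016). The last paper weights agreement by inverse label frequency, and we use inverse-frequency weights too. Without such knowledge, DMI and its volume-based generalizations (Kong, 2020, 2022) use at least $2S$ tasks and reward only invertible priors. They make truth-telling a dominant strategy, which we do not claim.

**Approximate mechanisms.** Shnayder et al. (2016) and Schoenebeck and Yu (2021) learn a scoring function from the reports, and reach error $\varepsilon$ with a number of tasks polynomial in $1/\varepsilon$. We borrow from the latter the idea of paying a one-sided underestimate of an information measure. Exactness requires in addition that we control the gradient of the error.

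**Lower bounds.** Stochastic relevance is necessary for a strict truthful equilibrium (Zhang and Chen, 2014), and Zheng et al. (2021) give further conditions for elicitability. Aznag et al. (2026) study the number of samples needed to estimate a mutual information without bias, including estimators with a random sample size. The closest result is that of Kong (2026). For square priors it says that a polynomial which obeys data processing everywhere and vanishes under independence is divisible by the squared determinant. We assume truthfulness only away from rare and similar labels, and need a quantitative argument.

**Polynomial approximation in estimation.** Wu and Yang (2019) estimate support size with a Chebyshev polynomial that is pinned at zero and small above the minimum probability. We use the same type of polynomial. Estimating squared probabilities by collisions is standard (Goldreich and Ron, 2000). Our degree reduction for bounded payments follows the truncation idea of Newman and Rivlin (1976).

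### 1.2 Notation

We write $[S]=\{1,\dots,S\}$, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. Logarithms are natural. $T_k$ is the Chebyshev polynomial of degree $k$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with numerical subscripts are fixed.

## 2 Preliminaries

Alice and Bob have finite label sets $\mathcal X$ and $\mathcal Y$, each of size at least two. On each of $n$ independent tasks they privately observe $(X,Y)\sim P$. We view the prior $P$ as a matrix whose rows are indexed by $\mathcal X$.

A *strategy* for Alice is a row-stochastic matrix $A$ on $\mathcal X$. On observing $x$, she reports $\hat X=a$ with probability $A_{xa}$. Bob's strategy $B$ is defined likewise. As is standard (Shnayder et al., 2016; Kong, 2020; Schoenebeck and Yu, 2021), each annotator applies one strategy independently to all tasks. The report pairs are then i.i.d. with law $Q=A^\top PB$.

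An *$n$-task mechanism* is a pair of payment functions $M_1,M_2:(\mathcal X\times\mathcal Y)^n\to[0,1]$, for Alice and Bob respectively. Any real-valued payments can be rescaled to this range. The expected payment $U_i(Q)=\mathbb E_{Q^{\otimes n}}M_i$ is a homogeneous polynomial of degree $n$ in the entries of $Q$. Truth-telling is a *best response* for Alice at $P$ if $U_1(P)\ge U_1(A^\top P)$ for all $A$.

**Definition 2.1 (Decoding error).** The decoding error of $(A,B)$ at $P$ is
$$\operatorname{err}_P(A,B)=\max\Big\{\min_{g:\mathcal X\to\mathcal X}\Pr[g(\hat X)\ne X],\ \min_{g:\mathcal Y\to\mathcal Y}\Pr[g(\hat Y)\ne Y]\Big\}.$$

When the marginals of $P$ have full support, this vanishes exactly when $A$ and $B$ are permutations.

**Definition 2.2 (Strong truthfulness).** A mechanism is *strongly truthful* on a class $\mathcal P$ if $U_i(P)\ge U_i(A^\top PB)$ for all $P\in\mathcal P$, all $A,B$ and $i=1,2$, with strict inequality unless both strategies are permutations. It has *margin* $\kappa\in(0,1]$ if moreover
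$$U_i(P)-U_i(A^\top PB)\ge\kappa\,\operatorname{err}_P(A,B).$$

Thus truth-telling is an equilibrium and, up to relabeling, the unique best-paid strategy profile.

## 3 Peer Prediction with Stochastically Relevant Priors

Fix $\eta\in(0,1/2]$ and $\gamma\in(0,1]$, and put $L=\log\frac2{\eta\gamma}$.

**Assumption 1 (Coverage).** Every label of either annotator has probability at least $\eta$.

**Assumption 2 (Separation).** For all $x\ne x'$ and $y\ne y'$,
$$\|P(\cdot\mid x)-P(\cdot\mid x')\|_1\ge\gamma,\qquad \|P(\cdot\mid y)-P(\cdot\mid y')\|_1\ge\gamma .$$

Let $\mathcal P(\eta,\gamma)$ be the class of priors satisfying both assumptions. Every stochastically relevant prior with full-support marginals belongs to such a class. The designer knows $\eta$ and $\gamma$, but nothing about which labels are correlated.

We use the $\chi^2$ mutual information, shifted by one, as an ideal payment.

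**Definition 3.1 ($\chi^2$ score).** For a distribution $Q$ with marginals $p$ and $q$, let
$$\Phi(Q)=\sum_{a,b}\frac{Q_{ab}^2}{p_aq_b},$$
where zero rows and columns are omitted.

**Lemma 3.2 (Score to decoding error).** For $P\in\mathcal P(\eta,\gamma)$ and all $A,B$,
$$\Phi(P)-\Phi(A^\top PB)\ge\frac{\gamma^2}4\operatorname{err}_P(A,B).$$

The loss is linear in the decoding error. An approximation of $\Phi$ whose error has a small gradient therefore deters even arbitrarily small lies.

## 4 Results for Strong Truthfulness

### 4.1 Collision mechanism

Two tasks yield the same report pair $(a,b)$ with probability $Q_{ab}^2$. It remains to replace $1/p_a$ and $1/q_b$ by polynomials. Define
$$k=\Big\lceil\frac{8L}{\sqrt\eta}\Big\rceil,\qquad \ell(t)=\frac{1+\eta/2-2t}{1-\eta/2},\qquad \varphi(t)=\frac{1+T_k(\ell(t))}{1+T_k(\ell(0))},\qquad w(t)=\frac{1-\varphi(t)}t .$$
Since $\varphi(0)=1$, the function $w(t)=\sum_{j<k}w_jt^j$ is a polynomial. For $n\ge20L/\sqrt\eta$, set
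$$m=\min\{\lfloor n/2\rfloor-1,\ k^2\}\ge k,\qquad \hat w(N)=\sum_{j<k}w_j\binom Nj\Big/\binom mj,\qquad R=2k^4e^{k^2/m}.$$

> **Algorithm 1 (Collision mechanism).**
> 1. Let $(a,b)$ be the report pair on task 1.
> 2. Let $N_1$ count Alice's reports of $a$ on tasks $3,\dots,m+2$. Let $N_2$ count Bob's reports of $b$ on tasks $m+3,\dots,2m+2$.
> 3. Set $Z=\hat w(N_1)\hat w(N_2)$ if the report pair on task 2 is also $(a,b)$. Otherwise set $Z=0$.
> 4. Pay each annotator $\frac12+\frac Z{2R^2}$.

**Theorem 4.1.** If $n\ge20L/\sqrt\eta$, then Algorithm 1 has payments in $[0,1]$ and is strongly truthful on $\mathcal P(\eta,\gamma)$.

The theorem places no condition on the rank of the prior, and the two label sets may have different sizes. We have not optimized the constants.

### 4.2 Lower bound

Our lower bounds hold in the regime
$$\mathcal X=\mathcal Y=[S],\qquad S\ge3,\qquad \eta\le\min\{c_0,1/(4S)\},\qquad\gamma\le c_0, \tag{1}$$
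where $c_0$ is a small absolute constant. The case $S=2$ must be excluded, because DMI then needs only four tasks.

**Theorem 4.2.** Assume (1). Consider an $n$-task mechanism in which truth-telling is a best response for Alice at every invertible prior in $\mathcal P(\eta,\gamma)$. Suppose that
$$n<c\,\frac{\log(1/\gamma)}{\sqrt\eta}.$$

(a) At some prior in $\mathcal P(\eta,\gamma)$, Alice earns as much by always reporting label 1 as by telling the truth.

(b) If also $n<2S$, then at every prior her expected payment is independent of her strategy.

Part (a) rules out strong truthfulness. Theorems 4.1 and 4.2 therefore match up to a constant factor when $\gamma\le\eta^a$ for a fixed $a>0$. In the rest of regime (1) they differ by at most a factor $O(\log(1/\eta))$.

The proof uses a third label whose posterior is close to that of a common label. Truthfulness forces the gradient of the payment to treat these two labels almost alike. A polynomial of low degree keeps this property when the probability of the third label is extrapolated from $\eta$ to zero. But an unused label can be viewed as a copy of either common label. The payment must then treat the two common labels alike as well.

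The same argument shows that the standard restriction on strategies is necessary here. A *joint-task strategy* maps the whole vector of observed labels to a vector of reports. Frongillo (2026) showed that truth-telling remains an equilibrium of DMI against such strategies. This robustness cannot be combined with a positive incentive throughout $\mathcal P(\eta,\gamma)$.

**Proposition 4.3.** Assume (1), and let $n$ be arbitrary. If truth-telling is a best response for Alice among joint-task strategies at every prior in $\mathcal P(\eta,\gamma)$, then conclusion (a) of Theorem 4.2 holds.

## 5 Results for a Prescribed Margin

Strong truthfulness does not specify how large the incentive is. We next bound the best margin available from $n$ tasks.

**Theorem 5.1.** If $n\ge20L/\sqrt\eta$, then Algorithm 1 has a margin $\kappa$ on $\mathcal P(\eta,\gamma)$ with
$$\log\frac1\kappa\le C_1\Big(L+\frac{L^2}{\eta n}\Big),$$
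where $C_1\ge1$ is an absolute constant.

**Theorem 5.2.** Assume (1). Every $n$-task mechanism with margin $\kappa$ on $\mathcal P(\eta,\gamma)$ satisfies
$$n\ge c\,\frac{\log^2(1/\gamma)}{\eta\,\log\frac1{\kappa\eta\gamma}} .$$

Solving the first bound for $n$, and adding the lower bounds of Theorems 4.2 and 5.2, gives the following.

**Corollary 5.3.** Assume (1), $\gamma\le\eta^a$ for a fixed $a>0$, and $\log(1/\kappa)\ge2C_1L$. The least number of tasks that permits margin $\kappa$ on $\mathcal P(\eta,\gamma)$ is
$$\Theta_a\Big(\frac{\log(1/\gamma)}{\sqrt\eta}+\frac{\log^2(1/\gamma)}{\eta\log(1/\kappa)}\Big).$$

In this range, an inverse-polynomial margin costs order $\eta^{-1}\log(1/\gamma)$ tasks. At the square-root threshold, the margin of every mechanism is exponentially small in $n$.

## 6 Examples

**Large alphabets.** Let $\eta=1/(4S)$ and $\gamma=S^{-a}$ for a fixed $a>0$. Strong truthfulness takes $\Theta(\sqrt S\log S)$ tasks. Margin $\exp(-S^u)$, for fixed $0<u\le1/2$, takes $\Theta(S^{1-u}\log^2S)$ tasks. In both cases most labels never appear in the batch.

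**Invertible priors.** DMI is strongly truthful on invertible priors with $2S$ tasks (Kong, 2020). By Theorems 4.1 and 4.2(b), in regime (1) the optimal number $n^\star$ for the invertible members of $\mathcal P(\eta,\gamma)$ satisfies
$$\min\Big\{2S,\ \frac{c\log(1/\gamma)}{\sqrt\eta}\Big\}\le n^\star\le\min\Big\{2S,\ \Big\lceil\frac{20L}{\sqrt\eta}\Big\rceil\Big\}.$$
For $\eta=1/(4S)$ and large $S$, DMI is thus exactly optimal when $\gamma\le e^{-C\sqrt S}$, and suboptimal when $\gamma\ge e^{-c\sqrt S}$.

**Latent-state models.** Suppose that two reviewers independently grade a good or bad paper on a three-point scale. The prior has rank at most two, so DMI gives no incentive. Theorem 4.1 applies with $O(\log(2/\gamma))$ tasks for fixed $\eta$. By comparison, distinguishing two posteriors at distance $\gamma$ can take order $\gamma^{-2}$ samples.

**Priors without a known separation.** Run Algorithm 1 with $\gamma=\varepsilon$ and pay $Z$ without rescaling. By (3) and (4) below, the expected payment never exceeds $\Phi(Q)$, and truth-telling earns at least $\Phi(P)-\varepsilon$ under Assumption 1 alone. On stochastically relevant priors this is $\varepsilon$-strong truthfulness in the sense of Schoenebeck and Yu (2021, Definition 2.1). The number of tasks is $O(\eta^{-1/2}\log\frac1{\eta\varepsilon})$, which is logarithmic in $1/\varepsilon$.

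## 7 Conclusion

A fixed number of tasks gives exact strong truthfulness at priors of every rank, provided labels are neither too rare nor too similar. The optimal number grows as the inverse square root of the smallest label probability, and logarithmically in the inverse separation. When $\gamma$ is larger than every fixed power of $\eta$, our bounds leave a gap of at most $O(\log(1/\eta))$ for strong truthfulness and its square for a prescribed margin. Closing this gap remains open.

## A Proof of Results for the Collision Mechanism (Theorems 4.1 and 5.1)

### A.1 Proof of Lemma 3.2

Let $q$ be Bob's marginal under $P$, and put $\|v\|_q^2=\sum_yv_y^2/q_y$. Cauchy–Schwarz gives $\|v\|_q\ge\|v\|_1$. Write $\pi_x=P(\cdot\mid x)$ and $\bar\pi_a=\mathbb E[\pi_X\mid\hat X=a]$. Then $\Phi(P)=\mathbb E\|\pi_X\|_q^2$ and $\Phi(A^\top P)=\mathbb E\|\bar\pi_{\hat X}\|_q^2$, so
$$\Phi(P)-\Phi(A^\top P)=\mathbb E\|\pi_X-\bar\pi_{\hat X}\|_q^2. \tag{2}$$
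This identity and its analogue for Bob hold for every distribution. In particular, $\Phi(A^\top PB)\le\Phi(A^\top P)$.

Let $g(a)$ be a label whose posterior is closest to $\bar\pi_a$ in $\ell_1$. If $x\ne g(a)$, then
$$\gamma\le\|\pi_x-\pi_{g(a)}\|_1\le2\|\pi_x-\bar\pi_a\|_1 .$$
Hence (2) is at least $\frac{\gamma^2}4\Pr[g(\hat X)\ne X]$. Exchanging the annotators gives the same bound with Bob's decoding error. ∎

### A.2 Proof of Theorems 4.1 and 5.1

**The polynomial.** The map $\ell$ sends $[\eta/2,1]$ onto $[-1,1]$. On $[-1,1]$ we have $|T_k|\le1$ and $|T_k'|\le k^2$, and $T_k$ increases on $[1,\infty)$. Put $\delta=2/(1+T_k(\ell(0)))$. Then
$$0\le\varphi\le1\ \text{ on }[0,1],\qquad \varphi\le\delta\ \text{ and }\ |\varphi'|\le2k^2\delta\ \text{ on }[\eta/2,1].$$
Since
$$\ell(0)+\sqrt{\ell(0)^2-1}=\frac{1+\sqrt{\eta/2}}{1-\sqrt{\eta/2}}\ge e^{\sqrt{2\eta}},$$
we have $\delta\le4e^{-k\sqrt{2\eta}}\le4e^{-11L}$. Using $k\le9L/\sqrt\eta$ and $L\ge\log4$, we get
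$$\delta\,(32\eta^{-2}+16k^2)\le\gamma^2e^{-9L}(32+648L^2)\le\gamma^2/8. \tag{3}$$

**The payments.** Markov's inequality (Fact C.1(i)) applied to $\varphi-\frac12$ gives $|\varphi'|\le k^2$ on $[0,1]$. Thus $0\le w\le k^2$ there. By Lemma C.2, $|\hat w|\le(m+1)k^2e^{k^2/m}\le R$, so the payments lie in $[0,1]$.

The three groups of tasks used in steps 2 and 3 are disjoint from each other and from task 1. By the unbiasedness in Lemma C.2, reports with law $Q$ therefore give
$$\Psi(Q):=\mathbb EZ=\sum_{a,b}Q_{ab}^2\,w(p_a)\,w(q_b).$$

**The approximation error.** Let $\xi(s,t)=1-(1-\varphi(s))(1-\varphi(t))$. Then
$$\mathcal E(Q):=\Phi(Q)-\Psi(Q)=\sum_{a,b}\frac{Q_{ab}^2}{p_aq_b}\,\xi(p_a,q_b).$$
The weights $Q_{ab}^2/(p_aq_b)$ sum to at most one along each row and each column. Under Assumption 1 there are at most $1/\eta$ rows. Hence
$$\mathcal E(Q)\ge0\ \text{ for all }Q,\qquad \mathcal E(P)\le2\delta/\eta\ \text{ under Assumption 1}. \tag{4}$$

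On the convex set where all marginals are at least $\eta/2$,
$$\frac{\partial\mathcal E}{\partial Q_{ab}}=\frac{2Q_{ab}}{p_aq_b}\,\xi+\sum_{b'}\frac{Q_{ab'}^2}{p_aq_{b'}}\Big(\partial_1\xi-\frac\xi{p_a}\Big)+\sum_{a'}\frac{Q_{a'b}^2}{p_{a'}q_b}\Big(\partial_2\xi-\frac\xi{q_b}\Big),$$
where $\xi$ is evaluated at the marginals in the corresponding term. On this set $0\le\xi\le2\delta$ and $|\partial_j\xi|\le2k^2\delta$. Therefore
$$\Big|\frac{\partial\mathcal E}{\partial Q_{ab}}\Big|\le\delta\,(16/\eta+4k^2). \tag{5}$$

**Truthfulness.** Let $P\in\mathcal P(\eta,\gamma)$, $Q=A^\top PB$ and $\rho=\operatorname{err}_P(A,B)$.

If $\rho\ge\eta/2$, then (4) gives $\mathcal E(P)-\mathcal E(Q)\le4\delta\rho/\eta^2$.

If $\rho<\eta/2$, both optimal decoders are onto, because missing a label costs at least $\eta$. They are therefore permutations. Let $Q'$ be the law of the decoded reports. Then $\mathcal E(Q')=\mathcal E(Q)$, $\|Q'-P\|_1\le4\rho$, and the marginals of $Q'$ are at least $\eta/2$. By (5),
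$$\mathcal E(P)-\mathcal E(Q)\le\delta\rho\,(64/\eta+16k^2).$$

In both cases (3) gives $\mathcal E(P)-\mathcal E(Q)\le\gamma^2\rho/8$. With Lemma 3.2, this yields
$$\Psi(P)-\Psi(Q)\ge\gamma^2\rho/8 .$$
The mechanism thus has margin $\kappa=\gamma^2/(16R^2)$, which proves Theorem 4.1. Theorem 5.1 follows from $\log k\le CL$ and $k^2/m\le1+4k^2/n$. ∎

## B Proof of Lower Bounds (Theorems 4.2 and 5.2, Proposition 4.3)

We first prove a degree bound for three labels that carry information about one fair bit. We then embed this problem in $\mathcal P(\eta,\gamma)$. Throughout, $\alpha,\beta\in(0,2c_0]$, and $c_0$ is sufficiently small.

### B.1 Three-label experiments

An *experiment* is a triple $z=(z_1,z_2,z_3)$ of rows $z_i=(p_i,v_i)\in\mathbb R^2$ with
$$|v_i|\le p_i,\qquad z_1+z_2+z_3=(1,0).$$
The numbers $z_{i\pm}=(p_i\pm v_i)/2$ form the joint law of a label $i$ and a fair sign. We call $\theta_i=v_i/p_i$ the posterior of a nonzero row. The experiments form a four-dimensional polytope $\mathcal Z$.

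Write $z'\preceq z$ if $z'_j=\sum_iA_{ij}z_i$ for a row-stochastic $A$. This is the garbling order of Blackwell (1953). Call $z$ *admissible* if
$$p_i\ge\alpha\ \text{ for all }i,\qquad|\theta_i-\theta_j|\ge\beta\ \text{ for }i\ne j,\qquad\textstyle\sum_i|v_i|\ge1/10 .$$
A polynomial $F$ on $\mathcal Z$ is *monotone* if $F(z')\le F(z)$ whenever $z$ is admissible and $z'\preceq z$.

We use a binary experiment and its version with erasures:
$$\mathsf b(t)=\big(\tfrac12(1,-t),\ \tfrac12(1,t),\ 0\big),\qquad \mathsf e(t)=\big(\tfrac{1-\alpha}2(1,-t),\ \tfrac{1-\alpha}2(1,t),\ (\alpha,0)\big).$$
Both families increase in the garbling order with $t\in[0,1]$, since randomly swapping labels 1 and 2 reduces $t$. Splitting label 3 evenly between the others, and erasing a label with probability $\alpha$, give respectively
$$\mathsf b((1-\alpha)t)\preceq\mathsf e(t)\preceq\mathsf b(t). \tag{6}$$
The experiment $\mathsf e(t)$ is admissible for $t\in[1/5,1]$.

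Let $\mathcal V$ be the space of triples of rows that sum to zero. It has the basis
$$\zeta_1=((1,0),-(1,0),0),\qquad\zeta_2=((0,1),-(0,1),0),$$
$$\zeta_3=(-(1,0),0,(1,0)),\qquad\zeta_4=(-(1,\tfrac1{10}),0,(1,\tfrac1{10})).$$

**Lemma B.1.** Let $t\in[1/3,2/3]$, $\omega\in[\alpha,10^{-3}]^4$ and $s=3\|\omega\|_1$. Then $z=\mathsf b(t)+\sum_j\omega_j\zeta_j$ is admissible, and
$$\mathsf e(t-4s)\preceq z\preceq\mathsf e(t+4s).$$

*Proof.* We have $\|z-\mathsf b(t)\|_1\le s\le0.012$, $p_3\ge2\alpha$ and $\theta_3\in[0,1/10]$. A row within distance $s$ of $\frac12(1,\pm t)$ has posterior within $3s$ of $\pm t$. These facts give admissibility.

Suppose an experiment has exactly two nonzero rows, with posteriors $\theta_-<\theta_+$. Then it can be garbled into any experiment whose posteriors lie in $[\theta_-,\theta_+]$. Indeed, each target row is a nonnegative combination of the two rows. Both experiments sum to $(1,0)$, so linear independence makes the coefficients row-stochastic.

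Splitting label 3 of $z$ evenly leaves two rows with posteriors within $3s$ of $\pm t$. This proves $\mathsf e(t-4s)\preceq z$. Also $z\preceq\mathsf b(t+3s)$, and $(1-\alpha)(t+4s)\ge t+3s$. By (6), $z\preceq\mathsf e(t+4s)$. ∎

### B.2 Degree of monotone polynomials

Let $F$ be a nonconstant monotone polynomial of degree at most $n$. Define
$$h(t)=F(\mathsf e(t)),\qquad D(t)=\frac{h(t+\alpha)-h(t)}\alpha,\qquad I=[\tfrac14,\tfrac34],\qquad I_0=[\tfrac5{12},\tfrac7{12}].$$
The polynomial $h$ is nondecreasing on $[1/5,1]$. It is not constant, since otherwise Lemma B.1 would make $F$ constant on an open set. Thus $D$ is a nonzero polynomial, nonnegative on $I$. Put
$$\Lambda=1+12\log\frac{\max_ID}{\max_{I_0}D}.$$
Fact C.1(ii), with $\cosh\sigma=3$, gives
$$\Lambda\le25n. \tag{7}$$

Let $\mathcal B\subset\mathcal Z$ be the box given by $z_{1\pm}\in[0,9/20]$ and $z_{3\pm}\in[0,1/20]$. For $t\in[1/3,2/3]$, it contains every experiment within distance $1/50$ of $\mathsf b(t)$.

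**Proposition B.2.** Suppose that a real polynomial $\tilde F$ of degree at most $k$ satisfies $|F-\tilde F|\le\alpha\beta^4\min_ID$ on $\mathcal B$. Then
$$(k+\Lambda)\sqrt\alpha\ge c\log(1/\beta).$$

*Proof.* **Step 1: a base point.** Let $t_*$ maximize $D(t)e^{-\Lambda|t-1/2|}$ on $I$, and put $H=D(t_*)>0$. Comparison with the maximizer of $D$ on $I_0$ gives
$$\Lambda|t_*-\tfrac12|\le\frac\Lambda{12}+\log\frac{\max_ID}{\max_{I_0}D}\le\frac\Lambda6 .$$
Hence $t_*\in[1/3,2/3]$. By maximality,
$$D(t)\le He^{\Lambda|t-t_*|}\qquad(t\in I). \tag{8}$$
Define a polynomial on $\mathcal V$ by
$$G(u)=\frac{\tilde F(\mathsf b(t_*)+\alpha u)-h(t_*)}{\alpha H}.$$
Replacing $\tilde F$ by $F$ changes $G$ by at most $\beta^4$ at the real points used below, since their experiments lie in $\mathcal B$.

**Step 2: growth of $G$.** Take $\omega,s,z$ as in Lemma B.1 with $t=t_*$. Then
$$|F(z)-h(t_*)|\le h(t_*+4s)-h(t_*-4s)\le10sHe^{5\Lambda s}.$$
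For the last inequality, put $J=\lceil4s/\alpha\rceil$, sum $\alpha D(t_*+j\alpha)$ over $-J\le j<J$, and use (8) with $J\alpha\le5s\le1/12$.

Since $\|\omega\|_1/\alpha\le4\prod_j(\omega_j/\alpha)$, it follows that
$$\Big|G\Big(\sum_j\frac{\omega_j}\alpha\zeta_j\Big)\Big|\le132\prod_{j=1}^4\frac{\omega_j}\alpha\,e^{15\Lambda\omega_j}\qquad\text{for }\omega\in[\alpha,10^{-3}]^4 .$$
Apply Lemma C.3 in each of the four variables in turn, with a large absolute constant $r$, and then apply Cauchy's estimates. On the complex ball $\|u\|_1\le20$, the function $G$ and its first two derivatives are bounded by
$$K=\exp\big(C(1+(k+\Lambda)\sqrt\alpha)\big).$$

**Step 3: transfers between similar labels.** For $\xi\in\mathbb R^2$ and $i\in\{1,2\}$, let $[\xi]_i\in\mathcal V$ have $\xi$ in row 3, $-\xi$ in row $i$, and zero in the other row.

Fix $i$ and $\tau\in[-1,1]$. Let $\vartheta$ be the posterior of row $i$ in $\mathsf b(t_*+\alpha\tau)$, and put
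$$u^\tau=\frac{\mathsf b(t_*+\alpha\tau)-\mathsf b(t_*)}\alpha,\qquad u(a)=u^\tau+a[(1,\vartheta)]_i .$$
Define $d(u)=(d_1(u),d_2(u))$ by requiring that the derivative of $G$ at $u$ in direction $[\xi]_i$ be $\langle d(u),\xi\rangle$. We claim that
$$\|d(u(a))\|_1\le CK\beta\qquad\text{for }a\in[1,2]. \tag{9}$$

Let $u_\pm=u^\tau+a[(1,\vartheta\pm\beta)]_i$. The experiment $\mathsf b(t_*)+\alpha u_\pm$ has
$$p_3=a\alpha,\qquad\theta_3=\vartheta\pm\beta,\qquad\theta_i=\vartheta\mp\frac{a\alpha\beta}{1/2-a\alpha}.$$
It is admissible, and $\pm(\theta_3-\theta_i)\ge\beta$.

Moving probability $\alpha\beta^2$ from label $i$ to label 3 is a garbling, and so is moving it from label 3 to label $i$. These moves change $u_\pm$ by $\beta^2[(1,\theta_i)]_i$ and $-\beta^2[(1,\theta_3)]_i$ respectively. By monotonicity, each increases $G$ by at most $2\beta^4$. Taylor's formula gives
$$\langle d(u_\pm),(1,\theta_i)\rangle\le CK\beta^2,\qquad\langle d(u_\pm),(1,\theta_3)\rangle\ge-CK\beta^2. \tag{10}$$
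Subtracting yields $\pm d_2(u_\pm)\ge-CK\beta$. Also $\|d(u_\pm)-d(u(a))\|_1\le CK\beta$. The two signs together give $|d_2(u(a))|\le CK\beta$. Substituting back into (10) gives $|d_1(u(a))|\le CK\beta$, which proves (9).

**Step 4: extrapolation to an unused label.** The coordinates of $d(u(a))$ are polynomials in $a$, bounded by $CK$ for complex $|a|\le3$. By (9) and Fact C.1(iv),
$$\|d(u(a))\|_1\le CK\beta^c\qquad\text{for }a\in[0,2]. \tag{11}$$
At $a=0$ we have $u(0)=u^\tau$ for both choices of $i$, and the vectors $[\xi]_1,[\xi]_2$ span $\mathcal V$. The full gradient of $G$ at $u^\tau$ is therefore at most $CK\beta^c$. Integrating in $\tau$ gives
$$|G(u^1)-G(u^{-1})|\le CK\beta^c .$$

Now take $u_+$ with $\tau=i=a=1$. Integrating (11) over $a\in[0,1]$, and using $\|u_+-u(1)\|_1=2\beta$, we obtain
$$|G(u_+)-G(u^{-1})|\le CK\beta^c. \tag{12}$$

**Step 5: conclusion.** The experiment $z^+=\mathsf b(t_*)+\alpha u_+$ is admissible, and merging its labels 3 and 1 gives $\mathsf b(t_*+\alpha)$. By (6),
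$$\mathsf e(t_*+\alpha)\preceq z^+,\qquad\mathsf b(t_*-\alpha)\preceq\mathsf e(t_*).$$
Monotonicity and (12) now give
$$\alpha H=h(t_*+\alpha)-h(t_*)\le F(z^+)-F(\mathsf b(t_*-\alpha))\le\alpha H\,(CK\beta^c+2\beta^4).$$
Thus $1\le CK\beta^c$. Taking logarithms proves the proposition when $c_0$ is small enough. ∎

Taking $\tilde F=F$ and using (7) gives the following.

**Corollary B.3.** Every monotone polynomial of degree less than $c_1\log(1/\beta)/\sqrt\alpha$ is constant, where $c_1>0$ is an absolute constant.

### B.3 Embedding experiments in priors

Put $\nu=1-\frac{S-3}{2S}\in(\frac12,1]$. For $z\in\mathcal Z$, define an $S\times S$ prior $P(z)$ as follows. For $i\le3$, row $i$ is
$$\tfrac\nu3\,(p_i+v_i,\ p_i,\ p_i-v_i,\ 0,\dots,0). \tag{13}$$
Each remaining row has the single nonzero entry $1/(2S)$, on the diagonal.

Alice's first three labels have probabilities $\nu p_i$, and their posteriors are at distances $\frac23|\theta_i-\theta_j|$. Bob's first three labels have probability $\nu/3$ each, and their posteriors are $p+v$, $p$ and $p-v$. For either annotator, all other pairs of posteriors are at distance 2.

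Let $\mathcal O_0$ be the set of priors that satisfy Assumptions 1 and 2 with strict inequalities. It is open in the probability simplex. Under (1), the preceding formulas show that
$$P(z)\in\mathcal O_0\quad\text{whenever $z$ is admissible for }(\alpha,\beta)=(2\eta,2\gamma). \tag{14}$$

Let $\bar Q$ be obtained from $Q$ by adding all rows into the first. Alice's gain from truth-telling over always reporting label 1 is
$$V(Q)=U_1(Q)-U_1(\bar Q),$$
a homogeneous polynomial of degree $n$.

**Lemma B.4.** Let $\mathcal O$ be open in the simplex, closed under row permutations, and contain $P(z)$ for every admissible $z$. Suppose that truth-telling is a best response for Alice on $\mathcal O$, and that $n<c_1\log(1/\beta)/\sqrt\alpha$. Then $V(P(z))=0$ for all $z\in\mathcal Z$. If also $n<2S$, then $V\equiv0$.

*Proof.* Applying the best-response inequality to a permutation and its inverse shows that $U_1$ is invariant under row permutations on $\mathcal O$. As a homogeneous polynomial identity, this holds everywhere.

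For a tuple $\lambda=(\mu_+,\mu_-,r_4,\dots,r_S)$ of vectors in $\mathbb R^S$, let $P_\lambda(z)$ have rows $z_{i+}\mu_++z_{i-}\mu_-$ for $i\le3$, and rows $r_i$ for $i\ge4$. The family $P(z)$ corresponds to one tuple $\lambda_0$.

The admissible set is compact. So, among nonnegative tuples giving total mass one, $\lambda_0$ has a neighborhood $\mathcal N$ such that $P_\lambda(z)\in\mathcal O$ for all $\lambda\in\mathcal N$ and all admissible $z$. A garbling of $z$ is a strategy for Alice on her first three labels. Hence $z\mapsto U_1(P_\lambda(z))$ is monotone for $\lambda\in\mathcal N$, and Corollary B.3 makes it constant. The cone over $\mathcal N$ has nonempty interior, so this function is constant for every real $\lambda$.

In particular, if the third row of a matrix is zero, adding its second row into its first does not change $U_1$. By symmetry, if any row is zero, all other rows can be merged one at a time. Thus $V$ vanishes on matrices with a zero row. Since $V(P_\lambda(z))$ does not depend on $z$, it is zero for all $\lambda$ and $z$. This proves the first claim.

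For the second we show vanishing to second order, the property that also underlies the bound of Kong (2026). We have $V\ge0$ on the cone over $\mathcal O$. If $\lambda\in\mathcal N$ has positive entries and $z$ is admissible, then $P_\lambda(z)$ is an interior point of this cone at which $V=0$. Hence $\nabla V(P_\lambda(z))=0$.

This polynomial identity extends to all $\lambda$ and $z$, because the admissible set has nonempty interior in $\mathcal Z$. So $V$ and $\nabla V$ vanish whenever the third row is zero, and by symmetry whenever any row is zero. Every monomial of $V$ then has degree at least two in each of the $S$ rows. If $n<2S$, there are no such monomials. ∎

### B.4 Proof of Theorem 4.2 and Proposition 4.3

*Proof of Theorem 4.2.* Invertible priors are dense in $\mathcal O_0$. By continuity, truth-telling is a best response on all of $\mathcal O_0$. Apply Lemma B.4 with $\mathcal O=\mathcal O_0$, $\alpha=2\eta$ and $\beta=2\gamma$, using (14). Its first claim gives (a). Its second says that $U_1(Q)$ depends only on Bob's marginal, which gives (b). ∎

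*Proof of Proposition 4.3.* Optimality among joint-task strategies means optimality conditional on each vector of observed labels. This condition depends on the prior only through Alice's posteriors. It therefore holds on the set $\mathcal O$ of priors obtained from $\mathcal O_0$ by positive rescaling of rows and normalization. This set is open and closed under row permutations.

Let $\beta=2\gamma$, and choose $\alpha$ so small that $n<c_1\log(1/\beta)/\sqrt\alpha$. Given an admissible $z$, rescale its rows to have masses $(p_i+4\eta)/(1+12\eta)$ and insert them in (13). Alice's posteriors are unchanged, and all her labels now have probability greater than $\eta$. Bob's first three marginals and posteriors move by $O(\eta)$, and his others are unchanged. The resulting prior lies in $\mathcal O_0$ when $c_0$ is small, so $P(z)\in\mathcal O$.

Lemma B.4 gives $V(P(z))=0$ for all $z\in\mathcal Z$. By (14), some of these priors belong to $\mathcal P(\eta,\gamma)$. ∎

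### B.5 Proof of Theorem 5.2

Put $L_\kappa=\log\frac1{\kappa\eta\gamma}$. We may assume $n\le\log^2(1/\gamma)/(\eta L_\kappa)$, which implies $\log n\le L_\kappa$. Let $\alpha=2\eta$, $\beta=2\gamma$ and $F(z)=U_1(P(z))$. By (14), $F$ is monotone.

For $t\in I$, Alice turns $P(\mathsf e(t+\alpha))$ into $P(\mathsf e(t))$ by swapping labels 1 and 2 with probability $\pi=\frac\alpha{2(t+\alpha)}$. The decoding error is $\nu(1-\alpha)\pi\ge\alpha/5$. The margin and the payment range thus give
$$\kappa/5\le D\le1/\alpha\qquad\text{on }I .$$
Together with (7), this shows that $\Lambda\le C\min\{n,L_\kappa\}\le C\sqrt{nL_\kappa}$.

We now approximate $F$ on $\mathcal B$ by a polynomial of lower degree. An axis-parallel segment across $\mathcal B$ corresponds to a segment between two priors $Q_0,Q_1$. Payments lie in $[0,1]$, so for complex $x$ with $|x|+|1-x|\le\cosh\sigma$,
$$|U_1((1-x)Q_0+xQ_1)|\le(|x|+|1-x|)^n\le e^{n\sigma^2/2}.$$
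By Fact C.1(iii) with $\sigma=j/n$, the $j$th Chebyshev coefficient along the segment is at most $2e^{-j^2/(2n)}$ in absolute value.

Expand $F$ in the tensor Chebyshev basis of $\mathcal B$. To bound the coefficient with index $(j_1,\dots,j_4)$, integrate first in the coordinate with the largest index. Each other integration costs at most a factor of two. The coefficient is therefore at most $16\exp(-\max_ij_i^2/(2n))$ in absolute value.

There are at most $(n+1)^4$ nonzero coefficients. Keeping those with all $j_i\le k_0$ gives a polynomial $\tilde F$ of degree at most $4k_0$ with
$$|F-\tilde F|\le16(n+1)^4e^{-k_0^2/(2n)}\qquad\text{on }\mathcal B .$$
Some $k_0\le C\sqrt{nL_\kappa}$ makes this at most $\alpha\beta^4\kappa/5$. Proposition B.2 then gives $\sqrt{nL_\kappa\eta}\ge c\log(1/\gamma)$. ∎

## C Useful Results for Polynomial Approximation

For an interval $[a,b]$ and $\sigma\ge0$, let $E_\sigma$ be the set of $x\in\mathbb C$ with $|x-a|+|x-b|\le(b-a)\cosh\sigma$.

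**Fact C.1.** Let $f$ be a complex polynomial of degree at most $k$.

(i) $\max_{[0,1]}|f'|\le2k^2\max_{[0,1]}|f|$.

(ii) $\max_{E_\sigma}|f|\le e^{k\sigma}\max_{[a,b]}|f|$.

(iii) The $j$th Chebyshev coefficient of $f$ on $[a,b]$ has absolute value at most $2e^{-j\sigma}\max_{E_\sigma}|f|$.

(iv) Suppose $|f|\le K$ on the disc $|x|\le3$ and $|f|\le K\varepsilon$ on $[1,2]$, where $\varepsilon\le1$. Then $|f|\le K\varepsilon^c$ on $[0,2]$.

Parts (i) and (ii) are the inequalities of Markov and Bernstein (DeVore and Lorentz, 1993, Chapter 4). Part (iii) is Theorem 8.1 of Trefethen (2013). Part (iv) is the two-constant theorem (Ransford, 1995, Section 4.3) for the disc slit along $[1,2]$. The harmonic measure of the slit is bounded below on $[0,1)$.

**Lemma C.2.** Let $w=\sum_jw_jt^j$ have degree at most $k\le m$, and let $\hat w(N)=\sum_jw_j\binom Nj/\binom mj$. If $N\sim\mathrm{Bin}(m,t)$, then $\mathbb E\hat w(N)=w(t)$. Moreover,
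$$\max_{0\le N\le m}|\hat w(N)|\le(m+1)\,e^{k^2/m}\max_{[0,1]}|w| .$$

*Proof.* The first claim follows from $\mathbb E\binom Nj=\binom mjt^j$. In homogeneous form it reads
$$\sum_{N=0}^m\binom mN\hat w(N)\,u^Nv^{m-N}=(u+v)^m\,w\Big(\frac u{u+v}\Big).$$
Fix $N$, and put $t=N/m$, $u=te^{i\phi}$ and $v=1-t$. If $u+v\ne0$, then $x=u/(u+v)$ satisfies $|x|+|1-x|=1/|u+v|$. Call this value $\cosh\sigma$. By Fact C.1(ii), the right side has modulus at most $e^{k\sigma}(\cosh\sigma)^{-m}\max_{[0,1]}|w|$.

For $y=k/m$, the weighted AM–GM inequality gives
$$\cosh\sigma\ge e^{y\sigma}(1+y)^{-(1+y)/2}(1-y)^{-(1-y)/2}\ge e^{y\sigma-y^2}.$$
The modulus is therefore at most $e^{k^2/m}\max_{[0,1]}|w|$, and by continuity this also holds when $u+v=0$.

Extract the Fourier coefficient of $e^{iN\phi}$. Since $N$ is a mode of $\mathrm{Bin}(m,t)$, we have $\binom mNt^N(1-t)^{m-N}\ge1/(m+1)$, and the bound follows. ∎

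**Lemma C.3.** Fix $r\ge1$. Let $\alpha\le\min\{10^{-4},1/(2r)\}$ and $\Lambda\ge1$. Suppose that a complex polynomial $g$ of degree at most $k$ satisfies $|g(\omega)|\le(\omega/\alpha)e^{\Lambda\omega}$ on $[\alpha,10^{-3}]$. Then, for complex $|\omega|\le r\alpha$,
$$|g(\omega)|\le\exp\big(C_r(1+(k+\Lambda)\sqrt\alpha)\big),$$
where $C_r$ depends only on $r$.

*Proof.* Put
$$g_1(\omega)=g(\omega)(1-\omega)^{\lceil\Lambda\rceil},\qquad g_2(\omega)=\frac{g_1(\omega)-g_1(\alpha)}{\omega-\alpha}.$$
Then $|g_1(\omega)|\le\omega/\alpha$ on $[\alpha,10^{-3}]$. So $g_2$ is a polynomial of degree at most $k+\Lambda$ with $|g_2|\le3/\alpha$ on $[2\alpha,10^{-3}]$.

The disc $|\omega|\le r\alpha$ lies in the ellipse $E_\sigma$ of this interval for some $\sigma=O_r(\sqrt\alpha)$. By Fact C.1(ii),
$$|g_1(\omega)|\le1+3(r+1)e^{(k+\Lambda)\sigma}$$
on the disc. Finally, $|1-\omega|^{-\lceil\Lambda\rceil}\le e^{4r\alpha\Lambda}$ there. Multiplying the two bounds proves the lemma. ∎
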